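\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newenvironment{pf}{\noindent{\bf Proof. }}{\hfill$\square$\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\MP}{{\cal P}}
\newcommand{\MQ}{{\cal Q}}
\newcommand{\st}{\mathop{\rm s.t.}}
\newcommand{\vol}{\mathop{\rm vol}}
\newcommand{\tr}{\mathop{\rm tr}}

\title{Optimal data fitting: the worst case of the moment algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the iterative moment algorithm of Lasserre and Magron for the minimum-volume ellipsoid covering $N$ points of $\R^n$, run with exact arithmetic and its exact stopping rule. For every fixed dimension $n\geq 3$ and moment order $r\geq 2$, we show that (a) the largest number of iterations of a terminating run is $\Theta(N^{n(n+3)/2})$, the order of the largest number of subsets that ellipsoids can cut from $N$ points, and (b) there is a Gaussian mixture such that, almost surely, the algorithm fails to terminate on all sufficiently large samples. The lower bound in (a) holds on an open set of datasets.
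\end{abstract}

\section{Introduction}

Covering a finite set $S\subset\R^n$ by an ellipsoid of minimum volume is a basic problem of data fitting. By a theorem of John \cite{John}, the optimal ellipsoid is determined by at most
\[
t:=\frac{n(n+3)}{2}
\]
of the $N$ data points. An exhaustive search for these points examines $\Theta(N^t)$ subsets. Much better methods are known. In fixed dimension, Welzl's algorithm \cite{Welzl} takes expected linear time, and Clarkson's reweighting scheme \cite{Clarkson} solves an expected $O(\log N)$ subproblems of constant size. For numerical methods, see Sun and Freund \cite{SunFreund} and Todd \cite{Todd}.

Building on \cite{Lasserre11}, Lasserre and Magron \cite{LM} proposed to replace the $N$ covering constraints by one linear matrix inequality (LMI), whose size does not depend on $N$. It requires that the localizing matrix of order $r$ of a measure on the data be positive semidefinite. They proved that, for generic data, the uniform measure on a suitable subset gives an exact relaxation with $r=2$. To find this subset, their algorithm solves the relaxation, collects the points on or outside the resulting ellipsoid, and repeats with the uniform measure on these points. They report about six iterations for $10^5$ points in $\R^3$, drawn from Gaussian clusters. They also note that the algorithm need not terminate, without giving an example.

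It is natural to ask what guarantee this algorithm can have, perhaps after raising the order $r$ or assuming generic data. The accuracy of localizing matrices of a \emph{fixed} measure has been studied extensively (see Laurent and Slot \cite{LaurentSlot}), but we know of no published bound for the iteration. A terminating run never repeats a subset, so a count of subsets bounds its length by $O(N^t)$, much as for the $k$-means method \cite{IKI}. We show that this bound is attained for $n\geq3$ and $r\geq 2$. In $\R^3$, the worst case is therefore $\Theta(N^9)$ iterations.

Our result is in the line of the constructions of Klee and Minty \cite{KleeMinty} for the simplex method, Vattani \cite{Vattani} for $k$-means, and De Loera, Haddock and Rademacher \cite{DHR} for Wolfe's method. We borrow two standard devices. Cycles of coprime lengths produce long periods, as in \cite{Kiwi}. A polygon inequality decides whether vectors of prescribed lengths can satisfy a given linear relation, a fact used in ellipsoid fitting \cite{SCPW}.

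\subsection*{Contributions and Paper Outline}

Section \ref{sec:relax} recalls the relaxation and the algorithm and proves the upper bound. The rest of the paper constructs the datasets.
\begin{enumerate}
\item[(1)] In Section \ref{sec:process}, we introduce an elementary process on $t$ planar point sets, in which parallel lines move to the centroids of the points above them. We program it to count (Proposition \ref{prop:counter}). All sets but one run through cycles of coprime lengths, and the remaining set advances by one position whenever these cycles line up.
\item[(2)] In Section \ref{sec:realization}, we place the planar sets in $t$ small clusters near the unit sphere of $\R^n$, $n\geq3$. With a few auxiliary points, the relaxation of order $r\geq2$ detects each cluster only through its centroid, in the limit. One iteration then reproduces one step of the process (Proposition \ref{prop:step}).
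\item[(3)] In Section \ref{sec:worst}, we deduce that the worst-case length of a terminating run is $\Theta(N^t)$ for all fixed $n\geq3$ and $r\geq2$ (Theorem \ref{thm:main}). In the same range, the algorithm cycles on an open set of datasets, and it fails to terminate on large samples from a suitable Gaussian mixture (Theorem \ref{thm:cycle}).
\end{enumerate}

\section{Moment Relaxations}
\label{sec:relax}
\subsection{Problem Formulation}

Let $\R[x]_r$ be the space of polynomials of degree at most $r$ on $\R^n$, so that $\dim\R[x]_2=t+1$. An ellipsoid is a set $\{\theta\geq0\}$, where $\theta\in\R[x]_2$ is strictly concave with positive maximum. We identify it with $\theta$, up to a positive factor.

Let $\mu$ be a positive measure with finite moments that is not supported on a hyperplane. The relaxation of \cite[Sections 2.2 and 4.2]{LM} is
\[
\MP_r(\mu)\quad\left[
\begin{array}{rl}
\inf&\vol\{\theta\geq0\}\\
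\st&M_r(\theta\mu)\succeq0,
\end{array}\right]
\]
where the localizing matrix $M_r(\theta\mu)$ represents the form $f\mapsto\int\theta f^2\,d\mu$ on $\R[x]_r$. The constraint also gives $\int\theta|f|^2d\mu\geq0$ for complex $f$ of degree at most $r$. The total mass of $\mu$ is irrelevant, and we identify a finite set with its counting measure.

Let $\bar x$ and $\Sigma$ be the mean and covariance of the normalized measure. For $\theta=1-(x-c)^TQ(x-c)$, the constraint with $f=1$ reads
\begin{equation}\label{eq:order0}
\tr(Q\Sigma)+(c-\bar x)^TQ(c-\bar x)\leq1 .
\end{equation}
Ellipsoids of bounded volume that satisfy \eqref{eq:order0} lie in a compact set of nondegenerate ellipsoids, locally uniformly in $(\bar x,\Sigma)$. Hence $\MP_r(\mu)$ has a solution. It is unique, because the average of two distinct solutions with maximum $1$ would be feasible and have smaller volume. By the inequality of arithmetic and geometric means, the solution for $r=0$ is
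\[
F(\mu):=\{x:(x-\bar x)^T\Sigma^{-1}(x-\bar x)\leq n\}.
\]

\begin{lemma}\label{lem:cont}
{\rm(a)} Suppose that the moments of $\mu_i$ of degree at most $2$ tend to those of $\mu$, that $\int\theta_i\,d\mu_i\geq0$, and that $\limsup\vol\{\theta_i\geq0\}\leq\vol F(\mu)$. Then the ellipsoids $\theta_i$ tend to $F(\mu)$.

{\rm(b)} If $M_r(\mu)\succ0$, the solution of $\MP_r$ is continuous at $\mu$, as a function of the moments of degree at most $2r+2$.
\end{lemma}
\begin{pf}
In (a), the sequence is relatively compact and each limit point solves $\MP_0(\mu)$. In (b), let $\theta$ solve $\MP_r(\mu)$. For $\eta>0$, the polynomial $\theta+\eta$ has a positive definite localizing matrix, so it is feasible for all nearby measures. The optimal volume is thus upper semicontinuous at $\mu$, and compactness and uniqueness finish the proof.
\end{pf}

\subsection{Algorithm}

We study the algorithm of \cite[Section 4.1]{LM}. There $r=2$, whereas we allow any fixed $r\geq2$.

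\medskip\noindent{\bf Moment Algorithm}
\begin{itemize}
\item[{\bf 1.}] Start with $k=0$ and $S^0=S$.
\item[{\bf 2.}] Let $\theta_k$ be the solution of $\MP_r(S^k)$.
\item[{\bf 3.}] If $\theta_k\geq0$ on $S$, terminate.
\item[{\bf 4.}] Otherwise put $S^{k+1}=\{x\in S:\theta_k(x)\leq0\}$, increase $k$, and return to step {\bf 2}.
\end{itemize}
If some $S^k$ lies in a hyperplane, the run is undefined. This does not occur in our examples. Let $I_{n,r}(N)$ be the largest number of iterations of a terminating run on at most $N$ points of $\R^n$.

\begin{proposition}\label{prop:upper}
$I_{n,r}(N)\leq2\sum_{i=0}^t\binom{N-1}{i}=O(N^t)$.
\end{proposition}
\begin{pf}
Since $S^k$ determines $S^{k+1}$, the sets of a terminating run are distinct. Each has the form $S\cap\{g<0\}$ for some $g\in\R[x]_2$ with no zero on $S$. Such sets correspond to the cells of an arrangement of at most $N$ linear hyperplanes in dimension $t+1$. The stated sum is the classical bound on the number of these cells \cite{Cover}.
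\end{pf}

\section{A Centroid Process}
\label{sec:process}
\subsection{Problem Formulation}

Put $m=t-1$ and fix nonzero reals $\gamma_1,\dots,\gamma_m$. Let $P_0,\dots,P_m$ be finite subsets of the plane, with coordinates $(s,v)$. For nonempty sets $T_j\subseteq P_j$ with centroids $(\bar s_j,\bar v_j)$, consider the following problem in the variables $\tau,\xi_1,\dots,\xi_m$:
\[
\MQ\quad\left[
\begin{array}{rl}
\inf&\frac12\tau^2+\sum_{j=1}^m\xi_j\\[2pt]
\st&\Delta_j:=\xi_j+\tau\bar s_j-\bar v_j\geq0,\quad j=0,\dots,m,
\end{array}\right]
\qquad\text{where }\ \xi_0:=\sum_{j=1}^m\gamma_j\xi_j .
\]
Each constraint is the average of the constraints $\xi_j+\tau s\geq v$ over $T_j$, that is, a surrogate constraint \cite{Glover}. A \emph{step} of the centroid process solves $\MQ$ and replaces each $T_j$ by the set of points of $P_j$ on or above the line $v=\xi_j+\tau s$. Step $1$ starts from $T_j=P_j$.

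A feasible point $(\tau^*,\xi^*)$ is optimal if it has multipliers $\zeta_0,\dots,\zeta_m\geq0$ with
\begin{equation}\label{eq:kkt}
\zeta_j=1-\zeta_0\gamma_j\ \ (j\geq1),\qquad
\tau^*=\sum_{j=0}^m\zeta_j\bar s_j,\qquad
\zeta_j\Delta_j(\tau^*,\xi^*)=0\ \ (j\geq0).
\end{equation}
Indeed, if $\MQ^*$ denotes its objective value, then for all $(\tau,\xi)$,
\begin{equation}\label{eq:lagr}
\tfrac12\tau^2+\sum_{j=1}^m\xi_j=\MQ^*+\tfrac12(\tau-\tau^*)^2+\sum_{j=0}^m\zeta_j\Delta_j(\tau,\xi).
\end{equation}
In particular, the solution is unique when $\zeta_1,\dots,\zeta_m>0$.

We say that a line \emph{cuts off} $T$ from a finite set if it avoids the set and $T$ is the part above it. This property survives small changes of the line. An \emph{apex} of a set is a point with $s=0$ that is strictly higher than all its other points.

\subsection{Wheels and Step Functions}

The first gadget runs through a cycle of length $p$ when the slope alternates between $1$ and $-1$. For $c\in\{p,\dots,2p-1\}$, let $c^+$ be the cyclic successor of $c$ in this set, and put $\ell_c=-c-\frac12$.

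\begin{lemma}\label{lem:wheel}
For each integer $p\geq3$ there is a planar set $W$ of $4p-5$ points, with an apex and with centroid $(0,\ell_p)$, such that for $p\leq c\leq2p-1$:
\begin{enumerate}
\item[\rm(a)] the line with slope $\pm1$ and intercept $\ell_c$ cuts off a set $W_c^\pm$ of $c$ points;
\item[\rm(b)] the line with slope $\mp1$ through the centroid of $W_c^\pm$ has intercept $\ell_{c^+}$;
\item[\rm(c)] the line with slope $\frac12$ through the centroid of $W_c^-$ cuts off the apex alone.
\end{enumerate}
\end{lemma}
\begin{pf}
Use the coordinates $(U,V)=(v-s,v+s)$ and let $L$ be large. The set $W$ consists of $(L,L)$ and the points $A_i=(-i,V_i)$ and $A_i'=(V_i,-i)$, $3\leq i\leq2p-1$. Here $V_3=\dots=V_p$, and the $V_i$ are determined by
\begin{equation}\label{eq:wheel}
L-(2p-1)+\sum_{i=3}^cV_i=c\,\ell_{c^+},\qquad p\leq c\leq2p-1 .
\end{equation}
Taking differences gives $V_i=-2i-\frac12$ for $p<i<2p-1$, and $V_{2p-1}=2p^2-5p+\frac32>0$. Thus, for large $L$, we have $V_i<-2p$ for all $i<2p-1$. The points are distinct, and all but $(L,L)$ satisfy $U,V\leq2p^2$. So $(L,L)$ is an apex.

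The set $W$ is symmetric under $s\mapsto-s$. By \eqref{eq:wheel} with $c=2p-1$, the sum of its $V$-coordinates is $-4p^2+3p+\frac52=(4p-5)\ell_p$. This gives its centroid.

The line $U=\ell_c$ cuts off $W_c^+=\{(L,L),A'_{2p-1},A_3,\dots,A_c\}$. The mean of $V$ on this set is $\ell_{c^+}$, by \eqref{eq:wheel}. Together with the symmetry, this proves (a) and (b).

For (c), note that $v-s/2=(3U+V)/4$. As $L\to\infty$, its mean on $W_c^-$ is $L/(4c)+O(1)$, which eventually lies strictly between $2p^2$ and $L$.
\end{pf}

The second gadget controls the slope. Consider a list of pairs $(\kappa_i,\varphi_i)$ of positive numbers, with $\kappa_i$ strictly increasing and $\varphi_i$ strictly decreasing. Define $a_1,a_2,\dots$ by
\begin{equation}\label{eq:a}
\sum_{l\leq i}a_l(\kappa_l+\varphi_i)=1\qquad\text{for all }i .
\end{equation}
We call $(-a_i,-a_i\kappa_i)$ the \emph{left points} of the list and $(a_i,-a_i\kappa_i)$ its \emph{right points}.

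\begin{lemma}\label{lem:list}
All $a_i$ are positive. The $i$-th left (resp.\ right) point is strictly above the line $v=\tau s$ if and only if $\tau>\kappa_i$ (resp.\ $\tau<-\kappa_i$). The centroid of $(0,1)$ and the first $i$ left (resp.\ right) points lies on the line $v=-\varphi_is$ (resp.\ $v=\varphi_is$).
\end{lemma}
\begin{pf}
We have $a_1>0$ and $a_i(\kappa_i+\varphi_i)=(\varphi_{i-1}-\varphi_i)\sum_{l<i}a_l$ for $i\geq2$, which gives positivity. The second assertion is immediate, and the third restates \eqref{eq:a}.
\end{pf}

\subsection{A Counter}

\begin{proposition}\label{prop:counter}
Let $p_1,\dots,p_m$ be distinct odd primes with product $\Pi$, let $J\geq1$ be an integer, and let $0<\bar\zeta<1/(2\max_j|\gamma_j|)$. For each of the behaviors {\rm(A)} and {\rm(B)} below, there are sets $P_0,\dots,P_m$, each with an apex, with $|P_0|=2J+4$ and $4p_j-5\leq|P_j|\leq4p_j-4$ for $j\geq1$, on which the process has that behavior. Here $\tau_k$ is the slope found in step $k$.
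\begin{enumerate}
\item[\rm(A)] There is an odd $k^*\geq2J\Pi$ such that $(-1)^{k-1}\tau_k>\frac56$ for $k<k^*$ and $0<\tau_{k^*}<\frac23$. Each line of step $k^*$ cuts off the apex alone.
\item[\rm(B)] We have $(-1)^{k-1}\tau_k>\frac56$ for all $k$, and the process is eventually periodic with least period $2\Pi$.
\end{enumerate}
In every step (up to $k^*$ in case {\rm(A)}), the input satisfies $p_j\leq|T_j|\leq4p_j$ for $j\geq1$, conditions \eqref{eq:kkt} hold with $\zeta_0\leq\bar\zeta$, and each line avoids its set $P_j$.
\end{proposition}
\begin{pf}
We choose $\delta>0$ small, then $\varepsilon>0$ small, then $H$ large.

\emph{The sets.} For $j\geq1$, let $P_j$ be the wheel of Lemma \ref{lem:wheel} for $p_j$, scaled by $\varepsilon$. Add to $P_1$ the \emph{starter} $(4p_1-4)\cdot(1,-2)$.

On the vectors $c=(c_1,\dots,c_m)$ of wheel positions, the function $\Gamma(c)=\sum_j\gamma_j\ell_{c_j}$ has a unique minimizer $c^*$. Its other values exceed $\Gamma(c^*)$ by at least $\gamma:=\min_j|\gamma_j|$. Put $\beta=\varepsilon(\Gamma(c^*)+\gamma/2)$ in case (A), and $\beta=\varepsilon(\Gamma(c^*)-\gamma/2)$ in case (B).

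Let $x_i=1-i\delta$ and $y_i=1+i\delta$ for $0\leq i\leq J$, and let $x_{J+1}=\frac12$. Take the point $(0,1)$, the left points of the list
\[
(x_J-\delta/2,\,y_J),\ \dots,\ (x_0-\delta/2,\,y_0),
\]
and the right points of the list
\[
(1-\delta,\,x_0),\ (y_0,x_1),\ \dots,\ (y_J,x_{J+1}).
\]
Scale these $2J+4$ points by $H$ and translate them by $(0,\beta)$. The result is $P_0$.

\emph{Step 1.} The centroid of $P_1$ is $(1,-2+O(\varepsilon))$, and $\bar s_j=0$ for $j\geq2$. Take $\tau=1$, $\zeta_0=0$ and $\Delta_j=0$ for $j\geq1$, so that \eqref{eq:kkt} holds. It remains to check that $\Delta_0\geq0$. By \eqref{eq:a}, the numbers $a_l$ sum to $\frac12+O(\delta)$ on the left and to $\frac23+O(\delta)$ on the right. Hence the sum of $s-v$ over $P_0$ is $H(\frac13+O(\delta))-|P_0|\beta$. Since $\xi_0$ does not depend on $H$, we get $\Delta_0>0$ for large $H$.

For $j\geq2$, the new line cuts off $\varepsilon W^+_{p_j}$. The line for $P_1$ is $v=s-3+O(\varepsilon)$, and it cuts off the whole wheel without the starter. The line for $P_0$ has slope $x_0$, and it cuts off the apex and all left points.

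\emph{The solution in later steps.} Suppose that $T_1$ omits the starter, and that $T_0$ consists of the apex and a nonempty initial segment of one list, ending with a pair $(\kappa,\varphi)$. Then $\sum_{j\geq1}|\bar s_j|<\frac14$, while $|\bar s_0|$ is proportional to $H$. Solve the equations $\Delta_0=\dots=\Delta_m=0$. Lemma \ref{lem:list} gives $\tau=\pm\varphi+O(1/H)$, with the sign of $\bar s_0$. The equations \eqref{eq:kkt} give
\[
\zeta_0=\frac{\tau-\sum_{j\geq1}\bar s_j}{\bar s_0-\sum_{j\geq1}\gamma_j\bar s_j}.
\]
As $\varphi\geq\frac12$, this number is positive and $O(1/H)$. So we have found the solution of $\MQ$, and every line passes through its centroid. The line for $P_1$ has $|\tau|<\frac32$ and intercept $O(\varepsilon)$, so the starter stays below it.

\emph{The wheels.} As long as the slopes alternate and stay within $(J+1)\delta$ of $\pm1$, Lemma \ref{lem:wheel} applies. In step $k\geq2$, the line for $P_j$ cuts off $\varepsilon W^\pm_{c_j(k)}$, with the sign of $\tau_k$, where $c_j(k+1)=c_j(k)^+$. Its intercept is $\varepsilon(\ell_{c_j(k)}+O(\delta))$. Therefore $|\xi_0-\varepsilon\Gamma(c(k))|<\varepsilon\gamma/2$. In case (A), we get $\xi_0<\beta$ if $c(k)=c^*$, and $\xi_0>\beta$ otherwise. In case (B), we always get $\xi_0>\beta$.

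\emph{The set $P_0$.} Suppose that an odd step has slope $x_i+O(1/H)$, with $i\leq J$. The intercept $\xi_0$ is bounded as $H\to\infty$, so the line cuts off the apex and the left points up to the pair $(x_i-\delta/2,y_i)$. The next slope is then $-y_i+O(1/H)$.

This next line cuts off the apex and the right points preceding the pair $(y_i,x_{i+1})$. Only the point of that pair remains to be decided. It has positive abscissa and lies on the line $v=\beta-y_is$. The actual line meets this line at the centroid of $T_0$, which has negative abscissa. Hence the point is strictly above the actual line if $\xi_0<\beta$, and strictly below it if $\xi_0>\beta$. Accordingly, the following slope is $x_{i+1}+O(1/H)$ or $x_i+O(1/H)$.

\emph{Conclusion.} In case (B), the index $i$ stays equal to $0$, and the least period is $2\Pi$. In case (A), the index increases exactly at the even steps $k$ with $c(k)=c^*$. By the Chinese remainder theorem, these steps form one residue class modulo $2\Pi$. After $J+1$ of them, the slope is $\frac12+O(1/H)$. By Lemmas \ref{lem:wheel}(c) and \ref{lem:list}, each line then cuts off the apex alone.
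\end{pf}

\section{Realization by Covering Ellipsoids}
\label{sec:realization}

From now on, $n\geq3$ and $r\geq2$ are fixed, so that $m=t-1\geq8$. We write $h(x)=1-|x|^2$ and $\hat x=(1,x)$. Points are called \emph{independent} if their evaluation functionals on $\R[x]_2$ are linearly independent.

\subsection{Contact Points}

We need $t$ points of the sphere that lie on a second quadric. The first part of the proof produces many essential contact points, as in Gruber \cite{Gruber}.

\begin{lemma}\label{lem:contact}
There are distinct unit vectors $z_0,\dots,z_m$, numbers $\lambda_j>0$ and $\pi_j\neq0$ $(1\leq j\leq m)$, and $q\in\R[x]_2$ with $q(0)=0$, such that:
\begin{enumerate}
\item[\rm(a)] $\sum_{j=1}^m\lambda_j\delta_{z_j}$ is a probability measure with mean $0$ and covariance $I/n$;
\item[\rm(b)] $z_1,\dots,z_m$ are independent, and the quadratics vanishing on them are spanned by $h$ and $q$;
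\item[\rm(c)] $g(z_0)=\sum_{j=1}^m\pi_jg(z_j)$ for all $g\in\R[x]_2$;
\item[\rm(d)] $\nabla h$ and $\nabla q$ are linearly independent at $z_0,\dots,z_m$.
\end{enumerate}
\end{lemma}
\begin{pf}
We use the duality for covering ellipsoids \cite[Chapter 2]{Todd}. For affinely spanning points $z_j$, a probability vector $\lambda$ maximizes $\log\det\sum_j\lambda_j\hat z_j\hat z_j^T$ if and only if $F(\sum_j\lambda_j\delta_{z_j})$ contains all the points. In that case, the points of positive weight lie on its boundary. For independent points, the maximizer is unique and depends continuously on the points.

Call an independent, affinely spanning tuple \emph{tight} if all its optimal weights are positive. This is an open condition, and the vertices of a simplex are tight. Given a tight tuple of fewer than $t$ points, add a boundary point of its ellipsoid that preserves independence. This is possible because the boundary evaluations span a space of dimension $t$. Now move the new point slightly outward. The old weights stay positive. The new weight becomes positive, since the old ellipsoid misses the point. By induction, the tight $m$-tuples form a nonempty open set.

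For $n\geq3$, two general complex quadrics meet transversally in an irreducible variety of dimension $n-2$, and they span the quadrics that contain it \cite[Theorem II.8.18 and Exercise II.8.4]{Hartshorne}. Such a variety contains $m$ independent points. Hence the independent $m$-tuples whose pencil of quadrics has a transversal irreducible intersection $X$ contain a nonempty Zariski open set. Choose a real tight tuple in this set, and map its ellipsoid affinely to the unit ball. Subtracting a multiple of $h$ from a second generator of the pencil gives $q$. This proves (a) and (b).

Choose $g_j\in\R[x]_2$ with $g_j(z_i)=\delta_{ij}$ for $1\leq i,j\leq m$. None of them vanishes identically on $X$. The real points of $X$ near $z_1$ form a manifold of dimension $n-2$, so they are Zariski dense in $X$. Take such a point $z_0$ with $\pi_j:=g_j(z_0)\neq0$ for all $j$. It differs from $z_1,\dots,z_m$. Since $g-\sum_jg(z_j)g_j$ belongs to the pencil, (c) holds. Transversality gives (d).
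\end{pf}

We put $\lambda_0=1$, $\pi_0=-1$, and $\gamma_j=\pi_j/\lambda_j$ for $j\geq1$. Note that $\sum_{j\geq1}\pi_j=1$. By (a) and (b), $q$ has mean zero on the sphere and does not vanish identically there. Fix unit vectors $e^\pm$ with $q(e^+)<0<q(e^-)$.

\subsection{The First Iteration}

The algorithm starts from the whole dataset. The next lemma provides interior points that steer this first iteration.

\begin{lemma}\label{lem:start}
There is a finitely supported positive measure $\rho$ in the open unit ball with the following property. The measure $\mu^\circ=\rho+\sum_{j=1}^m4\lambda_j\pi_j^2\,\delta_{z_j}$ has $M_r(\mu^\circ)\succ0$, and the solution $\theta^\circ$ of $\MP_r(\mu^\circ)$ is positive at $e^+$ and on the support of $\rho$, and negative at $e^-,z_0,\dots,z_m$.
\end{lemma}
\begin{pf}
Let $\nu=(1-\eta)\sum_{j=1}^m\lambda_j\delta_{z_j}+\eta\delta_c$ and $M=\int\hat x\hat x^Td\nu$. Then $F(\nu)=\{\hat x^TM^{-1}\hat x\leq n+1\}$, and for $|x|=1$,
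\[
\hat x^TM^{-1}\hat x=n+1+\eta\big(n+1-(1+n\,c^Tx)^2\big)+O(\eta^2).
\]
Take $c=ae^+$ with $1+na$ slightly larger than $\sqrt{n+1}$, so that $|c|<1$. The coefficient of $\eta$ is negative at $e^+$ and positive at $e^-,z_0,\dots,z_m$. Fix a small $\eta>0$. Then $F(\nu)$ misses $e^-,z_0,\dots,z_m$, and its interior contains $e^+$, $c$ and a small closed ball $B_0$ centered at $0$.

By Lemma \ref{lem:contact}(b), some quadratic $f$ satisfies $4\pi_j^2f(z_j)^2=1-\eta$ for $1\leq j\leq m$ and $f(0)=0$. Perturb $f$ slightly so that it is irreducible of degree exactly $r$, changes sign in $B_0$, and has $f(c)\neq0$. Its zero set in $B_0$ has dimension $n-1$, so every polynomial vanishing on that set is divisible by $f$ \cite[Section 4.5]{BCR}. Thus there is a finite set $Z\subset B_0$ such that the elements of $\R[x]_r$ vanishing on $Z$ are exactly the scalar multiples of $f$. For $R>0$, put
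\[
\rho=\eta f(c)^{-2}\delta_c+R\sum_{x\in Z}\delta_x .
\]
Then $M_r(\mu^\circ)\succ0$. The measure $f^2\mu^\circ$ does not depend on $R$ and is close to $\nu$. So the ellipsoid $\{\theta'\geq0\}=F(f^2\mu^\circ)$ has the properties just listed for $F(\nu)$.

Let $\eta'>0$. The form $M_r((\theta'+\eta')\mu^\circ)$ is positive at $f$, and the part proportional to $R$ is positive semidefinite with kernel $\R f$. Hence $\theta'+\eta'$ is feasible for large $R$. On the other hand, $\int\theta^\circ f^2d\mu^\circ\geq0$. By Lemma \ref{lem:cont}(a), the ellipsoid $\theta^\circ$ tends to $\theta'$ as $R\to\infty$. Any large $R$ will do.
\end{pf}

\subsection{The Dataset}
\label{ssec:dataset}

Let $K$ be a large integer. By the prime number theorem, we can choose distinct odd primes
\begin{equation}\label{eq:primes}
p_j=(1+o(1))\,\lambda_j\pi_j^2K\qquad(K\to\infty).
\end{equation}
Let $J=\lfloor\eta_0K\rfloor$, where the small constant $\eta_0>0$ will be fixed in Section \ref{sec:worst}. Take sets $P_j$ from Proposition \ref{prop:counter}, with $\bar\zeta=1/K$. In the rest of this section, these data are fixed and $O(\cdot)$ refers to a further parameter $\alpha\to0^+$.

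\paragraph{Coordinates for ellipsoids.}
An ellipsoid near the unit ball $B$ can be written uniquely as $\theta=h+g$, with $g=b^Tx+x^TGx$ and $G$ symmetric. Its volume is $\vol B\cdot(1+\frac14b^T(I-G)^{-1}b)^{n/2}\det(I-G)^{-1/2}$. With $\|g\|^2:=\frac1n\tr G^2+\frac12|b|^2$, Lemma \ref{lem:contact}(a) gives
\begin{equation}\label{eq:vol}
\Psi(\theta):=\frac2n\log\frac{\vol\{\theta\geq0\}}{\vol B}
=\sum_{j=1}^m\lambda_jg(z_j)+\tfrac12\|g\|^2+O(\|g\|^3).
\end{equation}
Normalize $\|q\|=1$, and choose the quadratics $g_j$ above with $g_j(0)=0$. We use the coordinates
\[
\theta_{\tau,\xi}=h+\alpha\tau q+\alpha^2\sum_{j=1}^m\frac{\xi_j}{\lambda_j}\,g_j .
\]
For bounded $(\tau,\xi)$, we obtain
\begin{equation}\label{eq:obj}
\Psi(\theta_{\tau,\xi})=\alpha^2\Big(\tfrac12\tau^2+\sum_{j=1}^m\xi_j\Big)+O(\alpha^3).
\end{equation}

\paragraph{The clusters.}
By Lemma \ref{lem:contact}(d), for $0\leq j\leq m$ and $(s,v)\in P_j$ there is a point $X_j(s,v)=z_j+O(\alpha)$ at which $q=\alpha s/\lambda_j$ and $h=-\alpha^2v/\lambda_j$. For bounded $(\tau,\xi)$,
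\begin{equation}\label{eq:cluster}
\theta_{\tau,\xi}(X_j(s,v))=\frac{\alpha^2}{\lambda_j}\,(\xi_j+\tau s-v)+O(\alpha^3).
\end{equation}
This includes $j=0$, by the definition of $\gamma_j$.

\paragraph{The auxiliary points.}
These points will prevent the LMI from resolving the inner structure of the clusters. Every $f\in\R[x]_r$ has a unique expansion $f=\sum_i(h/\alpha)^if_i$, where $f_i$ is harmonic of degree at most $r-2i$. Let $\|f\|_\alpha$ be a fixed Euclidean norm of the tuple $(f_i)$. Then $f(z_j)=f_0(z_j)$. Since $h=O(\alpha^2)$ on the clusters,
\begin{equation}\label{eq:flat}
f(X_j(s,v))=f(z_j)+O(\alpha)\|f\|_\alpha .
\end{equation}

Let $\Omega^\pm$ be a neighborhood of $e^\pm$ in the sphere on which $q$ and $\theta^\circ$ keep their signs. On the space of tuples, consider the functionals
\[
(f_i)\mapsto\sum_i(u|q(\omega)|)^if_i(\omega),\qquad\omega\in\Omega^\pm,\quad\tfrac23<u<\tfrac56 .
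\]
For each sign they span the dual space, because a harmonic polynomial that vanishes on an open part of the sphere is zero. Select pairs $(\omega,u)$ whose functionals form a basis modulo the span of the functionals $f_0(z_0),\dots,f_0(z_m)$. This selection depends neither on $K$ nor on $\alpha$. Let $Y^\pm$ be the set of the corresponding points $y=\omega\sqrt{1-\alpha u|q(\omega)|}$. For bounded $(\tau,\xi)$,
\begin{equation}\label{eq:Y}
\theta_{\tau,\xi}(y)=\alpha|q(\omega)|\,(u\mp\tau)+O(\alpha^2),\qquad y\in Y^\pm .
\end{equation}
Evaluation at $y$ differs from the selected functional by $O(\alpha)\|f\|_\alpha$. So for $Y=Y^+$ or $Y^-$ and small $\alpha$, evaluation on $Y$ maps $\{f:f(z_0)=\dots=f(z_m)=0\}$ bijectively onto $\R^Y$, with a uniformly bounded inverse. This has two consequences.
\begin{enumerate}
\item[(Y1)] $\|f\|_\alpha^2\leq C\big(\sum_{j=0}^mf(z_j)^2+\sum_{y\in Y}f(y)^2\big)$, with $C$ independent of $\alpha$.
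\item[(Y2)] For every fixed quadratic, some $f\in\R[x]_r$ with $\|f\|_\alpha=O(1)$ agrees with it at $z_0,\dots,z_m$ and vanishes on $Y$.
\end{enumerate}
For (Y2), start from the harmonic polynomial that agrees with the quadratic on the sphere, and correct its values on $Y$.

\paragraph{The interior points.}
Replace each atom of $\rho$, of mass $a$, by $\lfloor aK\rfloor$ distinct points within distance $1/K$ of it. Call the resulting set $S_{\rm int}$. The dataset is
\[
S=S_{\rm int}\cup Y^+\cup Y^-\cup\bigcup_{j=0}^mX_j(P_j),\qquad |S|=\Theta(K).
\]

\subsection{Convergence to the Centroid Process}

\begin{proposition}\label{prop:step}
Let $K$ be large. Consider a step of Proposition \ref{prop:counter}, with input $T_0,\dots,T_m$ and solution $(\tau^*,\xi^*)$. Put $Y=Y^-$ if the step is odd and $Y=Y^+$ if it is even, and let $T=Y\cup\bigcup_jX_j(T_j)$. For small $\alpha$, we have $M_r(T)\succ0$, and the solution of $\MP_r(T)$ is $\theta_{\tau,\xi}$ with $(\tau,\xi)\to(\tau^*,\xi^*)$ as $\alpha\to0$.
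\end{proposition}
\begin{pf}
\emph{Upper bound on the volume.} Fix $\eta>0$, and let $\theta'$ have the coordinates $\tau^*$ and $\xi^*_j+\eta\lambda_j$. As $\sum_{j\geq1}\pi_j=1$, we have $\Delta_j\geq\eta\lambda_j$ there for all $j\geq0$. By \eqref{eq:cluster} and \eqref{eq:flat},
\[
\sum_{x\in T}\theta'(x)f(x)^2=\alpha^2\sum_{j=0}^m\frac{|T_j|\Delta_j}{\lambda_j}f(z_j)^2+\sum_{y\in Y}\theta'(y)f(y)^2+O(\alpha^3)\|f\|_\alpha^2 .
\]
By \eqref{eq:Y} and the sign of $\tau^*$, each $\theta'(y)$ is at least a positive multiple of $\alpha$. So (Y1) shows that this form is positive definite for small $\alpha$. In particular, no nonzero $f$ vanishes on $T$, that is, $M_r(T)\succ0$. Since $\eta$ is arbitrary, \eqref{eq:obj} shows that the solution $\theta$ of $\MP_r(T)$ satisfies
\begin{equation}\label{eq:limsup}
\limsup_{\alpha\to0}\alpha^{-2}\Psi(\theta)\leq\MQ^*.
\end{equation}

\emph{Consequences of the LMI.} The points $z_0,\dots,z_m$ are dependent, so quadratics cannot isolate the clusters one by one. We show that suitable combinations of the constraints of $\MQ$ are nevertheless enforced. Fix weights
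\begin{equation}\label{eq:w}
0\leq w_0\leq1/K,\qquad\tfrac12\leq w_j\leq\tfrac32\quad(1\leq j\leq m),
\end{equation}
and put $d_j=|\pi_j|(\lambda_jw_j/|T_j|)^{1/2}$. We have $d_0\sqrt K\leq1$. By \eqref{eq:primes} and $p_j\leq|T_j|\leq4p_j$, we also have $\frac13\leq d_j\sqrt K\leq\frac43$ for $j\geq1$. As $m\geq8$, each $d_j$ is at most the sum of the others. Thus $d_0,\dots,d_m$ are the side lengths of a closed planar polygon, and there are complex numbers $u_j$ with
\[
|u_j|^2=\lambda_jw_j/|T_j|,\qquad\sum_{j=0}^m\pi_ju_j=0 .
\]
By Lemma \ref{lem:contact}(b) and (c), they are the values of a complex quadratic at $z_0,\dots,z_m$. Apply (Y2) to its real and imaginary parts, and insert the resulting polynomial in the LMI. By \eqref{eq:flat}, we obtain
\begin{equation}\label{eq:agg}
\sum_{j=0}^m\ \sum_{x\in X_j(T_j)}\sigma_x\theta(x)\geq0,\qquad
0\leq\sigma_x=\frac{\lambda_jw_j}{|T_j|}+O(\alpha).
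\end{equation}

\emph{Boundedness.} Take $w=(0,1,\dots,1)$. The measure $\sum_x\sigma_x\delta_x$ tends to $\sum_{j\geq1}\lambda_j\delta_{z_j}$, whose ellipsoid $F$ is $B$. By \eqref{eq:limsup} and Lemma \ref{lem:cont}(a), we may write $\theta=h+g$ with $g\to0$. On the $j$-th cluster, $\theta=g(z_j)+O(\alpha^2+\alpha\|g\|)$. So whenever $w_0=0$, \eqref{eq:agg} gives
\begin{equation}\label{eq:coarse}
\sum_{j=1}^mw_j\lambda_jg(z_j)\geq-C(\alpha^2+\alpha\|g\|).
\end{equation}
Combining \eqref{eq:coarse} for $w=(0,1,\dots,1)$ with \eqref{eq:vol} and \eqref{eq:limsup} gives $\|g\|^2\leq C'(\alpha^2+\alpha\|g\|)$. Hence $\|g\|=O(\alpha)$, and then $\sum_{j\geq1}\lambda_jg(z_j)=O(\alpha^2)$. Changing one weight $w_j$ to $\frac12$ or $\frac32$ in \eqref{eq:coarse} now gives $g(z_j)=O(\alpha^2)$. Therefore $\theta=\theta_{\tau,\xi}$ with $(\tau,\xi)$ bounded.

\emph{Identification of the limit.} At any limit point of $(\tau,\xi)$, the objective of $\MQ$ is at most $\MQ^*$, by \eqref{eq:obj} and \eqref{eq:limsup}. By \eqref{eq:cluster} and \eqref{eq:agg}, the limit point also satisfies $\sum_{j\geq0}w_j\Delta_j\geq0$ for all $w$ in \eqref{eq:w}. The multipliers $\zeta$ satisfy \eqref{eq:w}, with strict inequalities for $j\geq1$. Taking $w=\zeta$ and using \eqref{eq:lagr}, we get $\tau=\tau^*$ and $\sum_j\zeta_j\Delta_j=0$. Varying $w_j$ in both directions around $\zeta_j$ gives $\Delta_j=0$ for $j\geq1$. Hence $\xi=\xi^*$.
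\end{pf}

Let $A\subset S$ be the set of the images of the $t$ apexes.

\begin{lemma}\label{lem:end}
For small $\alpha$, the minimum-volume ellipsoid covering $A$ contains $S\setminus A$ in its interior.
\end{lemma}
\begin{pf}
Let each $T_j$ consist of the apex of $P_j$. Problem $\MQ$ has a solution, since it is feasible (take for $\xi$ a large multiple of $\lambda$) and its level sets are compact. By \eqref{eq:cluster}, the polynomial $\theta'$ of the previous proof is positive on $A$. So the covering ellipsoid $\theta$ satisfies \eqref{eq:limsup}. It also satisfies \eqref{eq:agg}, as $\theta\geq0$ on $A$. As before, its coordinates $(\tau,\xi)$ are bounded.

Every limit point is feasible for $\MQ$ by \eqref{eq:cluster}, and hence optimal. All $\bar s_j$ vanish, so $\tau=0$ at such a point. The limiting lines are therefore horizontal and at least as high as the apexes. Now \eqref{eq:cluster} and \eqref{eq:Y} give the claim for the clusters and for $Y^\pm$. Finally, $S_{\rm int}$ lies in the interior of $B$.
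\end{pf}

\section{Worst-Case Behavior of the Algorithm}
\label{sec:worst}
\subsection{Number of Iterations}

\begin{theorem}\label{thm:main}
Let $n\geq3$ and $r\geq2$. There are constants $c,C>0$, depending only on $n$ and $r$, such that for all large $N$,
\[
c\,N^{n(n+3)/2}\leq I_{n,r}(N)\leq C\,N^{n(n+3)/2}.
\]
Moreover, the algorithm terminates after at least $c\,N^{n(n+3)/2}$ iterations on a nonempty open set of datasets, each consisting of at most $N$ distinct points.
\end{theorem}
\begin{pf}
The upper bound is Proposition \ref{prop:upper}. For the lower bound, take the dataset of Section \ref{ssec:dataset} in case (A), with $\alpha$ sufficiently small in terms of $K$.

As $K\to\infty$, the moments of $K^{-1}\sum_{x\in S}\delta_x$ tend to those of $\mu^\circ+2\eta_0\delta_{z_0}$. By Lemmas \ref{lem:cont}(b) and \ref{lem:start}, we can fix $\eta_0>0$ so that, for all large $K$, the first iterate $\theta_0$ is positive on $S_{\rm int}\cup Y^+$ and negative on the rest of $S$. Thus $S^1=Y^-\cup\bigcup_jX_j(P_j)$.

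We claim that for $1\leq k\leq k^*$, the set $S^k$ is the set $T$ that Proposition \ref{prop:step} associates with step $k$. This holds for $k=1$. Suppose it holds for $k$. Then the coordinates of $\theta_k$ are close to the solution of step $k$. The lines of that step avoid the sets $P_j$, so \eqref{eq:cluster} shows that $\theta_k$ selects the same cluster points as the process. Also, $\theta_k>0$ on $S_{\rm int}$. If $k<k^*$, then $|\tau_k|>\frac56$, and \eqref{eq:Y} shows that the auxiliary points selected are exactly $Y^+$ for odd $k$ and $Y^-$ for even $k$. This proves the claim.

Since $0<\tau_{k^*}<\frac23$, no auxiliary point is selected by $\theta_{k^*}$, and $S^{k^*+1}=A$. None of $\theta_0,\dots,\theta_{k^*}$ vanishes at a point of $S$. By Lemma \ref{lem:cont}(b), the sequence of selected subsets is unchanged under small perturbations of $S$. The conclusion of Lemma \ref{lem:end} also persists, because the covering ellipsoid depends continuously on $A$.

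The small perturbations that make the $t$ points of $A$ independent form a nonempty open set. For them, the interpolation quadratics of $A$ show that $M_r(\theta A)\succeq0$ is equivalent to $\theta\geq0$ on $A$, as in \cite[Proposition 2]{LM}. So $\theta_{k^*+1}$ is the minimum-volume ellipsoid covering $A$. By Lemma \ref{lem:end}, it covers $S$, and the algorithm terminates.

The number of iterations exceeds $k^*\geq2Jp_1\cdots p_m=\Theta(K^{m+1})=\Theta(K^t)$. Since $|S|=\Theta(K)$, it suffices to take $K$ proportional to $N$.
\end{pf}

\subsection{Failure of Termination}

The experiments in \cite{LM} use data from Gaussian clusters. Within this class of models, termination can fail altogether.

\begin{theorem}\label{thm:cycle}
Let $n\geq3$ and $r\geq2$.
\begin{enumerate}
\item[\rm(a)] There is $c>0$ such that, for all large $N$, the algorithm enters a cycle of length at least $cN^{t-1}$ on a nonempty open set of datasets with at most $N$ points.
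\item[\rm(b)] There is a finite mixture of Gaussians in $\R^n$, with equal weights and a common covariance $\sigma^2I$, with the following property. For a sequence of independent samples, almost surely, for all large $N$, the algorithm runs forever on the first $N$ samples.
\end{enumerate}
\end{theorem}
\begin{pf}
For (a), repeat the previous proof in case (B). The process has finitely many distinct steps, so one value of $\alpha$ serves for all of them. The cycle has length $2p_1\cdots p_m=\Theta(K^{t-1})$.

For (b), fix one such dataset $S$. Its run visits finitely many sets $T$. Each has $M_r(T)\succ0$, a solution $\theta_T$ with no zero on $S$, and a successor $T'$. Choose disjoint balls $B_x$ centered at the points $x\in S$, and neighborhoods ${\cal U}_T$ of the $\theta_T$, so that every $\theta\in{\cal U}_T$ has the sign of $\theta_T(x)$ throughout $B_x$.

Take the mixture with centers $S$, and let $\mu_N$ be the empirical measure of the first $N$ samples. For $\theta\in{\cal U}_T$, compare the restrictions of $\mu_N$ to $\{\theta\leq0\}$ and to $\bigcup_{x\in T'}B_x$. Their moments of degree at most $2r+2$ differ by at most
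\[
\int_{\R^n\setminus\bigcup_{x\in S}B_x}(1+|y|)^{2r+2}\,d\mu_N(y),
\]
a bound that does not depend on $\theta$. Let first $N\to\infty$ and then $\sigma\to0$. By the strong law of large numbers, this bound tends to $0$, and the moments of the second restriction tend to those of $|S|^{-1}\sum_{x\in T'}\delta_x$.

By Lemma \ref{lem:cont}(b), we can therefore fix $\sigma>0$ so that the following holds almost surely for all large $N$. The first iterate lies in ${\cal U}_S$, and every iterate in ${\cal U}_T$ is followed by one in ${\cal U}_{T'}$. Each of these iterates is negative at some sample point, so the algorithm never terminates.
\end{pf}

\begin{remark}\rm
Both theorems concern the exact stopping rule of \cite{LM}. On the datasets of Theorem \ref{thm:main}, every iterate after the first is close to the optimal ellipsoid, so we obtain no lower bound for stopping with a fixed tolerance. The open sets exclude a better guarantee for generic data, but we do not estimate their size. Finally, the case $n=2$ is not covered: two distinct ellipses share at most four points, which leaves no room for the point $z_0$ of Lemma \ref{lem:contact}.
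\end{remark}

\end{document}
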